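# A SHORT PROOF OF THE LOCAL CONTRACTION THEOREM FOR INEXACT NEWTON-TYPE OPTIMIZATION WITH ITERATED SENSITIVITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quirynen, Gros and Diehl determined the eigenspectrum of the iteration matrix of their Inexact Newton method with Iterated Sensitivities (INIS). Their theorem holds at a regular KKT point where the forward Jacobian, its approximation and the approximate Newton matrix are invertible. This note gives a shorter proof under the same assumptions, including all algebraic multiplicities. Two nested invariant subspaces are read off from the linearized Newton equations, so no determinant or block factorization has to be computed. The same equations give the eigenspectrum of the adjoint-free variant when the forward constraints are affine, and in particular for quadratic programs.

**Key words.** Newton-type methods, Local convergence, Iterated sensitivities, Invariant subspaces

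**AMS subject classifications.** 49M15, 90C30, 15A18

## 1. Introduction

We study Nonlinear Programming (NLP) problems of the form

$$\min_{z,w}\ f(z,w)\quad\text{s.t.}\quad g(z,w)=0,\quad h(z,w)=0, \tag{1}$$

with $z\in\mathbb R^{n_z}$ and $w\in\mathbb R^{n_w}$. The functions $f$, $g$ and $h$ are twice continuously differentiable, with values in $\mathbb R$, $\mathbb R^{n_z}$ and $\mathbb R^{n_h}$, and the Jacobian $g_z$ is invertible. For fixed $w$, the equation $g(z,w)=0$ is called the *forward problem*. An invertible approximation $M\approx g_z$ defines the Newton-type step $\Delta z=-M^{-1}g$ for this problem. Its asymptotic contraction rate at a solution is

$$\kappa_{\rm F}^\star:=\rho(M^{-1}g_z-I),$$

where $\rho$ denotes the spectral radius.

A standard inexact Newton method for (1) that uses the same matrix $M$ can diverge even when $\kappa^\star_{\rm F}<1$, as Potschka showed [6]. Quirynen, Gros and Diehl [7] removed this defect by also iterating on the sensitivity matrix $g_z^{-1}g_w$. Their main result [7, Theorem 7] says that every nonzero eigenvalue of the resulting INIS iteration matrix comes either from the forward iteration or from the approximation of the reduced Hessian.

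The proof in [7], the only one known to us, starts from the determinant of a matrix pencil. It factors the pencil into three parameter-dependent $4\times4$ block matrices and expands their determinants. This leaves a bordered determinant, whose reduction to the reduced Hessians is left to the reader. Hespanhol and Quirynen [1] later took a similar route for a quasi-Newton method.

The closest result in numerical linear algebra is due to Keller, Gould and Wathen [2]. They treat saddle point matrices whose approximation keeps the constraint blocks exact, which corresponds to $M=g_z$ without sensitivity variables. Their analysis rests on the classical null-space method [4, Chapter 16], which separates the constraint residual, the tangential step and the multipliers. We borrow this idea, but use no theorem of [1, 2, 7].

### 1.1. Contributions and Outline

The contribution of this note is a simpler proof of the theorem in [7]. As in that paper, we use the fact that the exact and approximate constraint Jacobians differ by a left factor at the solution. We show that the null-space splitting therefore gives invariant subspaces of the iteration matrix itself. The eigenvalues then follow from three short observations on one linear system. These replace the pencil, its factorization and the bordered determinant. They also prove that the approximate reduced Hessian is invertible, which is implicit in [7].

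Section 2 recalls the method and its assumptions. Section 3 proves the theorem, and Section 4 treats the adjoint-free variant. Section 5 concludes.

## 2. Newton-Type Optimization with Iterated Sensitivities

Write $y=(z,w)$, $c=(g,h)$ and $n_c=n_z+n_h$. The Lagrangian is $\mathcal L(y,\lambda)=f(y)+\lambda^\top c(y)$, where $\lambda=(\mu,\nu)$ collects the multipliers of $g$ and $h$. Let $(y^\star,\lambda^\star)$ satisfy the Karush-Kuhn-Tucker (KKT) conditions $\nabla_y\mathcal L=0$ and $c=0$. At this point, set $H:=\nabla_y^2\mathcal L$ and let the columns of $Z$ be a basis of $\ker c_y$.

**Definition 1.** *The KKT point is regular if $c_y$ has full row rank (LICQ) and the reduced Hessian $H_Z:=Z^\top HZ$ is positive definite (SOSC).*

### 2.1. The INIS Iteration

The method of [7] has the unknowns $x=(y,\lambda,\operatorname{vec}D)$, where $D\in\mathbb R^{n_z\times n_w}$ and $\operatorname{vec}$ stacks columns. It solves

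$$\mathcal F(x):=\begin{bmatrix}\nabla_y\mathcal L(y,\lambda)\\ c(y)\\ s(y,D)\end{bmatrix}=0,\qquad s(y,D):=\operatorname{vec}(g_zD-g_w), \tag{2}$$

by steps $\Delta x=-\tilde J^{-1}\mathcal F(x)$. The exact Jacobian $J$ of $\mathcal F$ and its approximation $\tilde J$ are

$$J=\begin{bmatrix}\nabla_y^2\mathcal L&c_y^\top&0\\ c_y&0&0\\ s_y&0&I_{n_w}\otimes g_z\end{bmatrix},\qquad 
\tilde J=\begin{bmatrix}\tilde H&C^\top&0\\ C&0&0\\ 0&0&I_{n_w}\otimes M\end{bmatrix},\qquad 
C:=\begin{bmatrix}M&MD\\ h_z&h_w\end{bmatrix}. \tag{3}$$

Here $\tilde H$ is any Hessian approximation. The KKT point corresponds to the solution $x^\star$ of (2) with $D^\star=g_z^{-1}g_w$. From now on, matrices without an argument are evaluated at $x^\star$, and $\tilde H_Z:=Z^\top\tilde HZ$. We keep the hypotheses of [7].

**Assumption 2.** *The KKT point is regular, and $g_z$, $M$ and $\tilde J$ are invertible at $x^\star$.*

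### 2.2. Newton-Type Local Convergence

The classical principle of linearized stability links eigenvalues to convergence; see [5, Section 10.1] and [3]. We need it only for Corollary 7.

**Theorem 3** (Linearized stability). *Let $\Phi$ be continuously differentiable near a fixed point $x^\star$, and let $\kappa=\rho(\Phi'(x^\star))$. If $\kappa<1$, then $x^\star$ is asymptotically stable for $x_{k+1}=\Phi(x_k)$, and $\limsup_k\|x_k-x^\star\|^{1/k}\le\kappa$ for all $x_0$ near $x^\star$. If $\kappa>1$, then $x^\star$ is unstable.*

The number $\kappa$ is called the asymptotic contraction rate. Suppose that $\tilde J(\cdot)$ is continuously differentiable near $x^\star$. Since $\mathcal F(x^\star)=0$, the INIS map $\Phi(x)=x-\tilde J(x)^{-1}\mathcal F(x)$ has the derivative $I-\tilde J^{-1}J$ at $x^\star$. Its rate is thus the spectral radius of the *iteration matrix* $\tilde J^{-1}J-I$.

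## 3. Local Contraction Theorem

### 3.1. Eigenspectrum of the Iteration Matrix

We use one elementary fact. Let $V_1\subseteq V_2\subseteq V$ be invariant subspaces of a linear map $T:V\to V$. Extending a basis of $V_1$ to $V_2$ and then to $V$ makes $T$ block triangular. Hence the eigenvalues of $T$, with algebraic multiplicities, are those of the maps it induces on $V_1$, $V_2/V_1$ and $V/V_2$.

**Theorem 4** (Quirynen, Gros and Diehl [7, Theorem 7]). *Under Assumption 2, the matrix $\tilde H_Z$ is invertible. The eigenvalues of $\tilde J^{-1}J-I$, listed with algebraic multiplicity, consist of*

- *the $n_z$ eigenvalues of $M^{-1}g_z-I$, each repeated $2+n_w$ times,*
- *the $n_w-n_h$ eigenvalues of $\tilde H_Z^{-1}H_Z-I$,*
- *the value $0$, repeated $2n_h$ times.*

*Proof.* Since $g_zD^\star=g_w$, we have

$$c_y=PC,\qquad P:=\operatorname{diag}(g_zM^{-1},\,I_{n_h}). \tag{4}$$

As $P$ is invertible, $C$ has full row rank and $Z$ is a basis of $\ker C$. Let $T:=\tilde J^{-1}J$ act on the space $V$ of vectors $(p,q,d)$, partitioned like $x$. By (3) and (4), the image $(p',q',d')=T(p,q,d)$ is the unique solution of

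$$\tilde Hp'+C^\top q'=Hp+C^\top P^\top q, \tag{5a}$$

$$Cp'=P\,Cp, \tag{5b}$$

$$(I_{n_w}\otimes M)\,d'=s_yp+(I_{n_w}\otimes g_z)\,d. \tag{5c}$$

Consider the subspaces $V_1:=\{p=0\}$ and $V_2:=\{Cp=0\}$.

1. For $p=0$, the system (5) is solved by $p'=0$, $q'=P^\top q$ and $d'=(I_{n_w}\otimes M^{-1}g_z)\,d$. So $V_1$ is invariant, and $T$ acts on it as $\operatorname{diag}(P^\top,\,I_{n_w}\otimes M^{-1}g_z)$.

2. By (5b), $V_2$ is invariant, and $T$ acts as $P$ on $V/V_2$, in the coordinate $Cp\in\mathbb R^{n_c}$.

3. On $V_2$ we can thus write $p=Zb$ and $p'=Zb'$, where $b$ is a coordinate on $V_2/V_1$. Multiplying (5a) by $Z^\top$ gives $\tilde H_Zb'=H_Zb$. Since $b$ is arbitrary and $H_Z$ is invertible, the square matrix $\tilde H_Z$ is onto and hence invertible. So $T$ acts as $\tilde H_Z^{-1}H_Z$ on $V_2/V_1$.

The eigenvalues of $T$ are therefore those of $P^\top$, $I_{n_w}\otimes M^{-1}g_z$, $P$ and $\tilde H_Z^{-1}H_Z$. Because $g_zM^{-1}$ is similar to $M^{-1}g_z$, each of $P$ and $P^\top$ contributes one copy of the eigenvalues of $M^{-1}g_z$, together with $n_h$ ones. The Kronecker product contributes $n_w$ further copies. Subtracting $I$ gives the claim. ∎

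**Remark 5.** The proof explains the multiplicity $2+n_w$. The forward iteration acts once on the constraint residual, once in transposed form on the multipliers, and once on each column of $D$. It also shows what the standard inexact Newton method lacks. That method has $g_w$ in place of $MD$ in the matrix $C$. Then $\ker C\neq\ker c_y$ in general, and no identity $c_y=PC$ holds.

**Remark 6.** Writing $\sigma$ for the set of eigenvalues, Theorem 4 gives, for $n_h\ge1$, the formula displayed in [7]:

$$\sigma(\tilde J^{-1}J-I)=\{0\}\cup\sigma(M^{-1}g_z-I)\cup\sigma(\tilde H_Z^{-1}H_Z-I).$$

For $n_h=0$ the term $\{0\}$ must be omitted, in agreement with the multiplicity $2n_h$ stated there. For example, take scalar $z$ and $w$ with $f=\frac12(z^2+w^2)$, $g=z$, $M=2$ and $\tilde H=2I$. Then $\tilde J=2J$, and the only eigenvalue of the iteration matrix is $-\frac12$.

The contraction result [7, Corollary 8] follows at once. If $n_w=n_h$, the reduced Hessians are empty and their spectral radius term is read as zero.

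**Corollary 7** (Local INIS-type contraction). *Under Assumption 2,*

$$\kappa^\star_{\rm INIS}:=\rho(\tilde J^{-1}J-I)=\max\left\{\kappa^\star_{\rm F},\ \rho(\tilde H_Z^{-1}H_Z-I)\right\}.$$

*Thus $\kappa^\star_{\rm INIS}<1$ requires $\kappa^\star_{\rm F}<1$. The two rates are equal whenever $\rho(\tilde H_Z^{-1}H_Z-I)\le\kappa^\star_{\rm F}$, for instance when $\tilde H=H$. If $\tilde J(\cdot)$ is continuously differentiable near $x^\star$, then INIS converges locally with asymptotic rate $\kappa^\star_{\rm INIS}$ when this number is below one, and $x^\star$ is unstable when it exceeds one.*

*Proof.* Take the largest modulus in Theorem 4 and apply Theorem 3. ∎

### 3.2. A QP Example

Potschka's Quadratic Programming (QP) example [6], as used in [7, Section 2.4], has $n_z=n_w=2$, $n_h=0$, $M=I$, $\tilde H=H$ and

$$g_z=\begin{bmatrix}1.1&1.7\\0&0.52\end{bmatrix}.$$

By Theorem 4, the $10\times10$ iteration matrix has the eigenvalues $0.1$ and $-0.48$ four times each, and two zeros from the reduced Hessian. Hence $\kappa^\star_{\rm INIS}=0.48$, which agrees with the value reported in [7].

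## 4. Adjoint-Free INIS-Type Optimization

The adjoint-free variant in [7] keeps the matrix $\tilde J$, but replaces the term $g_w^\top\mu$ in $\nabla_y\mathcal L$ by $D^\top g_z^\top\mu$. This adds

$$\begin{bmatrix}0\\ (g_zD-g_w)^\top\mu\end{bmatrix}=B(\mu)\,s(y,D),\qquad B(\mu):=\begin{bmatrix}0\\ I_{n_w}\otimes\mu^\top\end{bmatrix},$$

to the first block of $\mathcal F$. Let $J_{\rm AF}$ be the Jacobian of the modified function at $x^\star$. Since $s$ vanishes there, the map $T_{\rm AF}:=\tilde J^{-1}J_{\rm AF}$ is again described by (5), with the additional term

$$B(\mu^\star)\big(s_yp+(I_{n_w}\otimes g_z)\,d\big) \tag{6}$$

on the right-hand side of (5a).

**Theorem 8.** *Let Assumption 2 hold, and suppose that $s_yZ=0$. Then $\tilde J^{-1}J_{\rm AF}-I$ has the eigenvalues listed in Theorem 4, with the same algebraic multiplicities.*

*Proof.* Let $W:=\{Cp=0,\ d=0\}$. On $W$, the term (6) and the right-hand sides of (5b) and (5c) vanish. So $T_{\rm AF}$ and $T$ agree on $W$ and leave it invariant. They also induce the same map on $V/W$, because its coordinates $(Cp,d)$ are transformed by (5b) and (5c), which both maps share. Hence they have the same eigenvalues with the same multiplicities. ∎

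If $g$ is affine, then $s_y=0$, whether or not $f$ is quadratic and $h$ is affine. Theorem 8 therefore contains the QP result [7, Theorem 10]. Some additional hypothesis is needed here, since [7, Section 4.3] reports a nonlinear example in which the two variants have different rates.

## 5. Conclusions

Under the regularity and invertibility assumptions of [7], the INIS iteration matrix preserves two subspaces: the errors with no primal component, and the errors whose primal component is tangent to the constraints. The three induced maps can be read from the linearized Newton equations, and they give the whole eigenspectrum with its multiplicities. For affine forward constraints, one further invariant subspace carries the result over to the adjoint-free method.
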